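# Tail Energy as Attack Radius: The Exact Limit of Robust Learning from Nearly Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an independent noise tail costs the best adversarially robust learner. The signal is an arbitrary square-integrable labelled distribution, in finite or infinite dimension, with second-moment operator $\Gamma$. It is observed together with a diffuse tail, in unknown orthogonal coordinates. Suppose tail energy divided by sample size tends to $\alpha$. At all but countably many attack radii, the minimax robust error over all classifiers converges to the optimal robust error of the signal shrunk by $(\Gamma(\Gamma+\alpha I)^{-1})^{1/2}$. In effect, the tail multiplies the attack radius by $\sqrt{1+\alpha/\lambda}$ along each principal axis with eigenvalue $\lambda$. One sample-split procedure attains this limit without knowing the distribution, its dimension or $\alpha$. When the noise level varies between observations, the harmonic mean of the energy replaces its mean. For Gaussian mixtures we also obtain a sharp learning threshold, the least tail weight of any linear learner, and the optimal constant in the excess ramp risk.

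**Keywords:** Adversarial classification, spectral tails, minimax risk, rotational invariance, principal components

## 1 Introduction

Noise coordinates cost nothing to a learner that knows where they are. Wang, Wang and Chen [17] study adversarial ramp fitting in a Gaussian mixture when the learner does not know. They prove that near-optimal linear predictors carry little tail weight, and that fitting in the full space is consistent when the total tail energy is $o(n)$. They leave open whether another learner could do without this condition.

We ask for the exchange rate between the two obstacles in their model, the tail and the adversary. *How much stronger must the adversary be, with no tail and a known distribution, to do the same damage as a tail of given energy?* It is not evident that one rate can serve all problems. A nonlinear learner might cluster its inputs, denoise them locally, or recognize perturbed points.

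Such a rate exists, and it depends on the signal only through its second moments. A tail of energy $\alpha n$ turns the attack ball of radius $\varepsilon$ into the ellipsoid with semiaxes
$$\varepsilon\sqrt{1+\alpha/\lambda_j},$$
where the $\lambda_j$ are the eigenvalues of the signal's second-moment operator. This holds for any finite number of classes and any shape of decision boundary. Ordinary classification pays nothing in the same limit.

*Related Work.* Schmidt et al. [14] separate robust from ordinary sample complexity by averaging over a prior. Bhagoji et al. [1] characterize the optimal robust error for a known binary distribution. They also find the exact optimal learning error for a Gaussian mixture with a Gaussian prior on its mean, which is the closest earlier result over all classifiers. Minimax rates for Gaussian mixtures appear in [5]. The benefit of unlabelled data is shown in [4,19], and projection onto principal components is proposed as a defense in [2]. Vulnerability in directions normal to the data is studied in [7,11,16].

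Rotational invariance is a classical source of lower bounds [12]. In a single-spike regression model with orthogonal nuisance vectors, Ranade and Sahai [13] use it to reduce linear predictors to the training span. They show that the resulting nuisance component causes adversarial sensitivity. A revision of [17] compares ramp fitting with the signed mean in fixed dimension [18]. The factor $\sqrt{\lambda/(\lambda+\alpha)}$ is known from the behavior of sample eigenvectors and predicted scores in spiked models [9,10,15], and our Lemma 3 is a version of that fact. Minimax rates for subspace estimation are given in [3], and reweighting for unequal noise levels is analyzed in [6].

What is new here is that no learner, linear or not, can avoid this shrinkage, for any signal distribution. Together with a matching procedure, this gives an exact error limit with no parametric model for the classes. The results are asymptotic, and we claim no convergence rate that is uniform over distributions.

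## 2 Model and Optimal Robust Error

Let $Y$ take values in a finite set $\mathcal Y$, and let $Z$ take values in a separable Hilbert space $H$, with $0<\mathbb E\|Z\|^2<\infty$. Their joint law is fixed and otherwise arbitrary. Put $\Gamma=\mathbb E[Z\otimes Z]$. We discard the kernel of $\Gamma$ and use an eigenbasis $(e_j)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write $r=\dim H\le\infty$, and set $\lambda_{r+1}=0$ if $r$ is finite. Let $P_q$ project onto the first $q$ coordinates, and identify its range with $\mathbb R^q$.

At sample size $n$, the learner sees $n$ independent copies of $(X,Y)$, where
$$X=Ox,\qquad x=(P_{r_n}Z,\xi)\in\mathbb R^d,\qquad d=r_n+k_n.\tag{1}$$
Here $r_n\le r$ and $r_n\to r$, the orthogonal matrix $O$ is unknown, and the tail $\xi\in\mathbb R^{k_n}$ is independent of $(Z,Y)$. The law of $\xi$ depends on $n$. Set
$$\Sigma_n=\mathbb E\,\xi\xi^\top,\qquad \alpha_n=\operatorname{tr}\Sigma_n/n .$$
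Training points have indices $1,\dots,n$ and the test point has index $0$. Operators carry the operator norm. Limits of random quantities are in probability.

**Assumption 1.** *We have $\alpha_n\to\alpha\in[0,\infty]$ and $(1+\alpha_n)\|\Sigma_n\|\to0$.*

**Assumption 2.** *The tails are nearly orthogonal: $\|n^{-1}(\xi_i^\top\xi_j)_{0\le i,j\le n}-\alpha_nI\|\to0$.*

For the tail $N(0,\tau^2I_k)$ of [17], we have $\alpha_n=\tau^2k/n$. The second part of Assumption 1 then says that $\tau\to0$ and $\tau^4k=o(n)$.

**Lemma 1.** *For centered Gaussian tails, $(1+\alpha_n)\|\Sigma_n\|\to0$ implies Assumption 2.*

*Proof.* For a unit vector $v\in\mathbb R^{n+1}$, the sum $\sum_iv_i\xi_i$ has law $N(0,\Sigma_n)$. By the weighted chi-square inequality [8, Lemma 1], its squared norm is within $2\sqrt{n\alpha_n\|\Sigma_n\|t}+2\|\Sigma_n\|t$ of $n\alpha_n$, except with probability $2e^{-t}$. Take $t=3(n+1)$ and a $1/4$-net of the sphere with at most $9^{n+1}$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. The norm in Assumption 2 is therefore $O_P(\sqrt{\alpha_n\|\Sigma_n\|}+\|\Sigma_n\|)$. $\square$

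For a random input $W$ and a Borel classifier $f$, define
$$\operatorname{err}_\varepsilon(f;W)=\mathbb P\{f(W+h)\ne Y\text{ for some }\|h\|\le\varepsilon\},\qquad \beta_W(\varepsilon)=\inf_f\operatorname{err}_\varepsilon(f;W).\tag{2}$$
The event is analytic, hence measurable after completion. The function $\beta_W$ is nondecreasing, so it has one-sided limits $\beta_W(\varepsilon\pm)$ and at most countably many jumps. The minimax robust error is
$$\mathfrak M_n(\varepsilon)=\inf_{\hat f}\sup_O\mathbb E\operatorname{err}_\varepsilon(\hat f;X).\tag{3}$$
The infimum covers all Borel learners, possibly randomized. They may know everything in (1) except $O$.

The answer is expressed through a scale $s_n$ and a diagonal operator $M$:
$$\begin{aligned}s_n&=1,& Me_j&=\sqrt{\lambda_j/(\lambda_j+\alpha)}\;e_j&&\text{if }\alpha<\infty,\\ s_n&=\sqrt{\alpha_n},& Me_j&=\sqrt{\lambda_j}\;e_j&&\text{if }\alpha=\infty.\end{aligned}\tag{4}$$

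*Gram Decomposition.* Take the first $n_1\le n$ training points, where $n_1/n\to1$. Let $\mathbf X$ have rows $x_i^\top/\sqrt n$. Put $\iota z=(P_{r_n}z,0)$, $A=\mathbf X\iota$ and $K=\mathbf X\mathbf X^\top$. Then
$$K=AA^*+\alpha_nI+E_n,\qquad \|E_n\|\to0,\qquad \Gamma_n:=A^*A\to\Gamma.\tag{5}$$
The first limit follows from Assumption 2. The second follows from $P_{r_n}\Gamma P_{r_n}\to\Gamma$ and the law of large numbers for $Z\otimes Z$, whose Hilbert–Schmidt norm $\|Z\|^2$ is integrable.

## 3 A Lower Bound for Every Learner

Let $\mathcal V$ be the span of $x_1,\dots,x_n$, and let $\Pi$ be the orthogonal projection onto it. Define
$$Q=\iota^*\Pi\iota,\qquad \zeta=(0,\xi_0),\qquad \rho(z)=\|(I-\Pi)(\iota z+\zeta)\|.$$
Under a uniformly random rotation, a test point is informative only through its projection on the training span and its distance from that span. The next lemma shows that the projection contains a shrunken signal and that the distance barely depends on the signal.

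**Lemma 2 (Geometry of the Training Span).** *Under Assumptions 1 and 2 with $\alpha>0$,*
$$\|s_nQ^{1/2}-M\|\to0,\qquad s_n|\rho(Z_0)-\rho(0)|\to0.$$

*Proof.* Use (5) with $n_1=n$, and put $\eta_n=\|E_n\|/\alpha_n\to0$. The matrix $K$ lies between $(1\pm\eta_n)(AA^*+\alpha_nI)$. When $\eta_n<1$, we have $\Pi=\mathbf X^\top K^{-1}\mathbf X$, so $Q=A^*K^{-1}A$ lies between
$$(1\pm\eta_n)^{-1}\,\Gamma_n(\Gamma_n+\alpha_nI)^{-1}.$$
Hence $s_n^2Q\to M^2$ in both cases of (4). Continuity of the operator square root gives the first claim.

With probability tending to one, Assumption 2 gives
$$\rho(0)^2\ge\min_{c\in\mathbb R^n}\Big\|\xi_0-\sum_{i=1}^nc_i\xi_i\Big\|^2\ge n\alpha_n/2 .$$
Since $\iota Z_0\perp\zeta$,
$$\rho(Z_0)^2-\rho(0)^2=\|(I-\Pi)\iota Z_0\|^2-2\langle\Pi\iota Z_0,\zeta\rangle .$$
The first term is at most $\|Z_0\|^2$. Given $Z_0$ and the training points, the inner product has second moment at most $\|\Sigma_n\|\|Z_0\|^2$. The difference is therefore $O_P(1)$. Dividing by $\rho(Z_0)+\rho(0)$ gives $s_n|\rho(Z_0)-\rho(0)|=O_P(n^{-1/2})$. $\square$

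**Theorem 1 (Unavoidable Shrinkage).** *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$\liminf_n\mathfrak M_n(\varepsilon/s_n)\ge\beta_{MZ}(\varepsilon-).\tag{6}$$
*The bound also holds when the supremum in (3) is replaced by the average over a Haar-distributed $O$.*

*Proof.* We extract from any learner a classifier on $H$ that is independent of $(Z_0,Y_0)$. The choice $t\mapsto\hat f(O(P_{r_n}t,\xi_0))$ shows that the expected robust error at radius $\varepsilon$ is always at least $\beta_Z(\varepsilon)$. This settles the case $\alpha=0$, where $M=I$.

Let $\alpha>0$. Since $k_n\ge n\alpha_n/\|\Sigma_n\|$, the space $\mathcal V^\perp$ is nontrivial for large $n$. Given the unrotated data, let $T$ fix $\mathcal V$ pointwise and act as a Haar orthogonal map on $\mathcal V^\perp$. Let $O'$ be an independent Haar matrix. Then $O=O'T$ is Haar and independent of the unrotated data. The observed training inputs are $O'x_i$, so they do not involve $T$.

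Write the polar decomposition $\Pi\iota=JQ^{1/2}$, where $\|J\|\le1$. The test input is
$$X_0=O'\big[\Pi\zeta+JQ^{1/2}Z_0+\rho(Z_0)\theta\big].\tag{7}$$
Given all unrotated data and $O'$, the vector $\theta$ is uniform on the unit sphere of $\mathcal V^\perp$. (If $\rho(Z_0)=0$, draw it separately.) This conditional law depends only on the training points. Thus $(Z_0,Y_0)$ is independent of the $\sigma$-field $\mathcal G$ generated by the unrotated training sample, $\xi_0$, $O'$, $\theta$ and the learner's random seed.

Define a $\mathcal G$-measurable classifier on $H$ by
$$g(t)=\hat f\big(O'[\Pi\zeta+Jt/s_n+\rho(0)\theta]\big),$$
and put
$$\kappa_n=\|(M-s_nQ^{1/2})Z_0\|+s_n|\rho(Z_0)-\rho(0)|.$$
By (7), $g(MZ_0+h)$ is the value of $\hat f$ at a point within $(\|h\|+\kappa_n)/s_n$ of $X_0$.

Fix $0<\delta<\varepsilon$. On the event $\kappa_n\le\delta$, every successful attack on $g$ of radius $\varepsilon-\delta$ yields a successful attack on $\hat f$ of radius $\varepsilon/s_n$. Given $\mathcal G$, such an attack on $g$ exists with probability at least $\beta_{MZ}(\varepsilon-\delta)$. Hence
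$$\mathbb E\operatorname{err}_{\varepsilon/s_n}(\hat f;X)\ge\beta_{MZ}(\varepsilon-\delta)-\mathbb P(\kappa_n>\delta).\tag{8}$$
The last term does not depend on the learner, and it vanishes by Lemma 2. Let $\delta\downarrow0$. $\square$

The error of a rotation-equivariant learner does not depend on $O$. For such a learner, (6) holds in every fixed coordinate system.

## 4 Sample Splitting and the Exact Limit

*The Learner.* The procedure is given only the sample, the label set and the attack radius $\varepsilon_n$. Put $n_1=n-\lfloor\sqrt n\rfloor$ and $L=\lceil\sqrt{\log\log n}\,\rceil$.

1. For each $q\le\min\{L,d\}$, let $U_q$ contain the $q$ leading orthonormal eigenvectors of $\sum_{i\le n_1}X_iX_i^\top$.
2. Let $\mathcal F$ consist of all classifiers $u\mapsto\pi(U_q^\top u/\varepsilon_n)$, for these $q$. Here $\pi$ is constant on each grid cube of side $1/L$ in $[-L,L)^q$, and constant outside this box.
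3. Return a member of $\mathcal F$ with the fewest robust errors at radius $\varepsilon_n$ on the remaining points.

Only $\lfloor\sqrt n\rfloor$ labels are used. The last step searches a class of size $|\mathcal F|\le L|\mathcal Y|^{(2L^2)^L+1}=n^{o(1)}$.

**Lemma 3 (Scores of a Fresh Point).** *Under Assumptions 1 and 2, fix a finite $q\le r$ with $\lambda_q>\lambda_{q+1}$. For every sequence of rotations $O$, there are orthogonal $q\times q$ matrices $R_n$, determined by $O$ and the first $n_1$ inputs, such that*
$$\|s_nU_q^\top X_0-R_nP_qMZ_0\|\to0.$$

*Proof.* Let $D$ be the diagonal matrix of the $q$ leading eigenvalues of $K$. By (5) and Weyl's inequality, the $j$th eigenvalue of $K-\alpha_nI$ tends to $\lambda_j$ for $j\le q+1$. With probability tending to one, we can therefore write $O^\top U_q=\mathbf X^\top VD^{-1/2}$, where $V$ contains corresponding orthonormal eigenvectors of $K$. Then
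$$s_nU_q^\top X_0=C_nZ_0+s_nU_q^\top O\zeta,\qquad C_n=s_nD^{-1/2}V^\top A .$$
The last term in the sum has second moment at most $qs_n^2\|\Sigma_n\|\to0$.

Choose a continuous $\chi$ that vanishes on a neighborhood of $(-\infty,\lambda_{q+1}]$ and equals one on a neighborhood of $[\lambda_q,\infty)$. Let $\psi_n(t)=s_n^2\chi(t)/(t+\alpha_n)$, with value zero where $\chi$ vanishes. With probability tending to one,
$$C_n^*C_n=A^*\psi_n(AA^*+E_n)A .$$
The functions $\psi_n$ converge uniformly on compact sets to a continuous $\psi$. This limit is $\chi(t)/(t+\alpha)$ if $\alpha<\infty$, and $\chi(t)$ otherwise. Polynomial approximation of $\psi$ and $\|E_n\|\to0$ give $\|\psi_n(AA^*+E_n)-\psi(AA^*)\|\to0$. Since $A^*\psi(AA^*)A=\Gamma_n\psi(\Gamma_n)$,
$$C_n^*C_n\to\Gamma\psi(\Gamma)=M^2P_q .$$
In particular, $C_n(I-P_q)\to0$. Let $R_n$ be the orthogonal polar factor of the restriction of $C_n$ to $\mathbb R^q$. Then $\|C_n-R_nP_qM\|\to0$. $\square$

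**Theorem 2 (Tail Energy as Attack Radius).** *Under Assumptions 1 and 2, for every $\varepsilon>0$, the learner above with $\varepsilon_n=\varepsilon/s_n$ satisfies*
$$\limsup_n\,\sup_O\mathbb E\operatorname{err}_{\varepsilon_n}(\hat f;X)\le\beta_{MZ}(\varepsilon+).\tag{9}$$
*Consequently, at every continuity point $\varepsilon>0$ of $\beta_{MZ}$,*
$$\lim_n\mathfrak M_n(\varepsilon/s_n)=\beta_{MZ}(\varepsilon).\tag{10}$$

*Proof.* Fix any sequence of rotations. Given the first $n_1$ inputs, the class $\mathcal F$ is fixed and the remaining points are independent copies of the test point. By Hoeffding's inequality and a union bound, the expected error of the output exceeds the best error in $\mathcal F$ by $O(n^{-1/4}\sqrt{\log(2|\mathcal F|)})=o(1)$. It remains to exhibit a good member of $\mathcal F$.

Fix $\delta>0$. Choose $f$ on $H$ with $\operatorname{err}_{\varepsilon+3\delta}(f;MZ)\le\beta_{MZ}(\varepsilon+3\delta)+\delta$. Choose $q$ with $\lambda_q>\lambda_{q+1}$ and $\mathbb P(\|(I-P_q)MZ\|>\delta)\le\delta$. This is possible because either $r$ is finite or $\lambda_j\downarrow0$.

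In the coordinates $s_nU_q^\top u$, the grid cubes have side $\varepsilon/L$ and fill $[-L\varepsilon,L\varepsilon)^q$. Give the cube with center $c$ the label $f(R_n^\top c)$. This defines a member of $\mathcal F$, with any label outside the box.

By Lemma 3 and $L\to\infty$, the following hold outside an event of probability at most $\delta+o(1)$:
$$\|s_nU_q^\top X_0-R_nP_qMZ_0\|\le\delta,\quad \|(I-P_q)MZ_0\|\le\delta,\quad \|s_nU_q^\top X_0\|<(L-1)\varepsilon .$$
An attack of radius $\varepsilon_n$ moves the coordinates by at most $\varepsilon$. They therefore remain in the box, in a cube whose center satisfies
$$\|R_n^\top c-MZ_0\|\le\varepsilon\sqrt q/L+\varepsilon+2\delta\le\varepsilon+3\delta$$
for large $n$. Our classifier is thus robustly correct whenever $f$ is robustly correct at $MZ_0$ with radius $\varepsilon+3\delta$. Its expected error is at most $\beta_{MZ}(\varepsilon+3\delta)+2\delta+o(1)$. Letting $\delta\downarrow0$ proves (9), and Theorem 1 then gives (10). $\square$

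*Ellipsoidal Form.* For finite $r$ and $\alpha$, the map $M$ is invertible. A change of variables shows that $\beta_{MZ}(\varepsilon)$ is the optimal error for the original signal $Z$ against perturbations in
$$\Big\{h:\ \sum_j\frac{h_j^2}{1+\alpha/\lambda_j}\le\varepsilon^2\Big\}.\tag{11}$$
Directions of low signal energy suffer most. When $\alpha=\infty$, the formula applies to attacks of order $\alpha_n^{-1/2}$, and the effective signal is $\Gamma^{1/2}Z$.

*Ordinary Classification.* Under the same assumptions, $\mathfrak M_n(0)\to\beta_Z(0)$ for every $\alpha\in[0,\infty]$. Indeed, the decision regions of any classifier contain compact subsets carrying almost all the mass of $MZ$. These subsets are a positive distance apart, so $\beta_{MZ}(0+)=\beta_{MZ}(0)$. Injectivity of $M$ gives $\beta_{MZ}(0)=\beta_Z(0)$. Now let $\varepsilon\downarrow0$ in (9). The reverse inequality is the first step in the proof of Theorem 1.

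*A Nonlinear Example.* Let two equally likely classes be uniform on spheres about the origin in $\mathbb R^r$, with radii satisfying $t_2-t_1>2\varepsilon$. Then $\Gamma=\lambda I$ with $\lambda=(t_1^2+t_2^2)/(2r)$. If the shrunken spheres are more than $2\varepsilon$ apart, a radial threshold makes no error. Otherwise, two points on a common ray can be moved to the same place. The limiting minimax error therefore jumps from $0$ to $1/2$ as $\alpha$ crosses
$$\lambda\left(\frac{(t_2-t_1)^2}{4\varepsilon^2}-1\right).$$

For $\alpha>0$, Assumption 2 makes all tails nearly equal in length. Without that property, mean tail energy is the wrong parameter.

**Proposition 1 (Unequal Noise Levels).** *Let $\xi=\omega\xi'$, where $\xi'$ satisfies Assumptions 1 and 2 with $\alpha_n\to\alpha\in(0,\infty)$. Let $\omega$ be independent of $(\xi',Z,Y)$, with a fixed law on a compact subset of $(0,\infty)$. Then (6), (9) and (10) hold with $\alpha$ replaced by $\alpha/\mathbb E\omega^{-2}$ in (4), provided the learner scales its first $n_1$ inputs to unit length.*

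*Proof.* Dividing each training input by $\omega_i$ leaves $\mathcal V$ unchanged. The resulting vectors $(P_{r_n}Z_i/\omega_i,\xi_i')$ satisfy (5) with limit $c\Gamma$, where $c=\mathbb E\omega^{-2}$. Moreover,
$$c\Gamma(c\Gamma+\alpha I)^{-1}=\Gamma\big(\Gamma+(\alpha/c)I\big)^{-1}.$$
The factor $\omega_0$ changes the estimates for the test tail only by constants. Lemma 2 and Theorem 1 follow as before.

The diagonal of Assumption 2 and $\max_i\|Z_i\|^2/n\to0$ give
$$\sqrt{n\alpha_n}\,\frac{x_i}{\|x_i\|}=(1+o_P(1))\frac{x_i}{\omega_i}$$
uniformly in $i$. Multiplying rows by factors that tend uniformly to one preserves (5). Lemma 3 uses only (5) and independence of the test point, so it holds for the normalized inputs. The proof of Theorem 2 is unchanged. $\square$

The new parameter is the harmonic mean of the limiting law of $\|\xi\|^2/n$. It can be arbitrarily small compared with the arithmetic mean $\alpha\,\mathbb E\omega^2$.

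## 5 Gaussian Mixtures and Unavoidable Tail Weight

We now specialize to the model of [17]. The label is uniform on $\{-1,1\}$, and
$$Z\mid Y\sim N(Y\mu,\Lambda),\qquad \xi\sim N(0,\tau^2I_k),\qquad \Gamma=\Lambda+\mu\mu^\top,\qquad \alpha_n=\tau^2k/n.\tag{12}$$
The parameters $r_n=r<\infty$, $\mu$ and $\Lambda\succ0$ are fixed, while $\tau$ and $k$ depend on $n$. Put $m=\|\mu\|$.

**Corollary 1 (Sharp Gaussian Threshold).** *If $\tau\to0$ and $\alpha_n\to\alpha<\infty$, then for every $\varepsilon>0$,*
$$\mathfrak M_n(\varepsilon)\to\Phi\Big(-\min_{\|Mh\|\le\varepsilon}\|\Lambda^{-1/2}(\mu-h)\|\Big).$$
*For $\Lambda=\sigma^2I_r$, the limit is*
$$\Phi\left(-\frac1\sigma\Big[m-\varepsilon\sqrt{1+\frac{\alpha}{m^2+\sigma^2}}\,\Big]_+\right).\tag{13}$$
*This is below $1/2$ exactly when $\alpha<\alpha_c:=(m^2+\sigma^2)(m^2/\varepsilon^2-1)$.*

*Proof.* For a symmetric convex body $\mathcal K$ of perturbations, the optimal robust error of this mixture is $\Phi(-\min_{h\in\mathcal K}\|\Lambda^{-1/2}(\mu-h)\|)$ [1, Theorems 1 and 2]. For the ellipsoid (11), this expression is continuous in $\varepsilon$. Apply Lemma 1 and Theorem 2. Under isotropy, $\mu$ lies on the axis with eigenvalue $m^2+\sigma^2$, which gives (13). $\square$

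The threshold increases with $\sigma$, because within-class variation helps to locate the signal subspace.

The deletion inequality of [17] bounds the tail weight of a good predictor from above. We next bound the tail weight of every learned predictor from below. The bound remains informative when $\alpha_n\to0$.

**Theorem 3 (Least Tail Weight).** *In (12), suppose $k\to\infty$ and $0<\tau\le\tau_{\max}$, where $\tau_{\max}^2<\lambda_{\min}(\Lambda)$. Let $O$ be Haar. For any learner with output $\hat w\in\mathbb R^d$, write $O^\top\hat w=(a,b)$. For each $\delta>0$, with probability tending to one,*
$$\|b\|^2\ge(1-\delta)\,\alpha_n\,a^\top\Gamma^{-1}a.\tag{14}$$
*Suppose also that $(1+\alpha_n)\tau^2\to0$. Then, with probability tending to one, every vector in the leading $r$-dimensional eigenspace of $\sum_{i\le n}X_iX_i^\top$ satisfies the reverse inequality with factor $1+\delta$.*

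*Proof.* We can write $x_i=(Z_i',0)+\tau g_i$, where $Z_i'\mid Y_i\sim N(Y_i\mu,\Lambda-\tau^2I)$ and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d$. Reveal all $(Z_i',Y_i)$ to the learner and condition on them. With $C=\sum_iZ_i'Z_i'^\top$, the least-squares coefficient of $X$ on $Z'$ is $O\Theta$, where
$$\Theta=\begin{pmatrix}I+\tau G_1C^{-1/2}\\ \tau G_2C^{-1/2}\end{pmatrix}.$$
Here $G_1$ and $G_2$ are standard Gaussian matrices of sizes $r\times r$ and $k\times r$. The observed residuals are independent of $(O,\Theta)$, so they may be treated as part of the learner's seed.

Write $O=O'T$ as in Theorem 1, with $T$ now fixing the range of $\Theta$. The learner's input does not involve $T$. Hence the component of $(a,b)=T^\top O'^\top\hat w$ orthogonal to this range has a uniformly distributed direction.

The range of $\Theta$ is the graph of $F=\tau G_2C^{-1/2}(I+\tau G_1C^{-1/2})^{-1}$. The law of large numbers gives
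$$F^\top F=\alpha_n\big[(\Gamma-\tau^2I)^{-1}+o_P(1)\big].\tag{15}$$
Decompose $(a,b)=(u,Fu)+(-F^\top y,y)$, and let $P_F$ project onto the range of $F$. The second summand splits into $(-F^\top y,P_Fy)$ and $(0,(I-P_F)y)$. These lie in orthogonal subspaces of dimensions $r$ and $k-r$. Uniformity of its direction gives
$$\|F^\top y\|^2+\|P_Fy\|^2=\eta^2\|(I-P_F)y\|^2,\qquad \eta^2=O_P(1/k).$$
Now $Fa=P_Fb-P_Fy-FF^\top y$ and $(I-P_F)y=(I-P_F)b$. Two applications of Cauchy–Schwarz yield
$$\|Fa\|\le\|P_Fb\|+\eta\sqrt{1+\|F\|^2}\,\|(I-P_F)b\|\le\sqrt{1+\eta^2(1+\|F\|^2)}\;\|b\|.$$
Here $\eta^2(1+\|F\|^2)=O_P(1/k+\tau^2/n)\to0$. Since $(\Gamma-\tau^2I)^{-1}\succeq\Gamma^{-1}$, (15) proves (14).

For the converse, use (5) with $n_1=n$ and write $\mathbf X=(A,\Xi)$. Let $V$ and $D$ hold the $r$ leading eigenvectors and eigenvalues of $K$. In unrotated coordinates, the eigenspace consists of the vectors $(a,b)=(A^*v,\Xi^\top v)$ with $v$ in the range of $V$.

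Let $P_A=A\Gamma_n^{-1}A^*$, the projection onto the range of $A$. The eigenvalue equation gives
$$(I-P_A)V=(I-P_A)E_nV(D-\alpha_nI)^{-1}\to0.$$
Since $a^\top\Gamma_n^{-1}a=\|P_Av\|^2$, we obtain $a^\top\Gamma^{-1}a=(1+o_P(1))\|v\|^2$, uniformly in $v$. It remains to prove $\|\Xi^\top V\|^2\le(1+o_P(1))\alpha_n$.

By passing to subsequences, we may assume $\alpha_n\to\alpha\in[0,\infty]$. If $\alpha>0$, the claim follows from $\|\Xi\|^2=\alpha_n+o_P(1)$. If $\alpha=0$, then $\|\Xi\|\to0$. The eigenvalue equation also gives $(I-P_A)V=(I-P_A)\Xi\Xi^\top VD^{-1}$, so
$$\|\Xi^\top V\|\le\|\Xi^\top P_A\|+o_P(1)\|\Xi^\top V\|.$$
Finally, $A$ and $\Xi$ are independent. Thus $\|\Xi^\top P_A\|^2$ is $\tau^2/n$ times the top eigenvalue of an $r\times r$ standard Wishart matrix with $k$ degrees of freedom, and it equals $(1+o_P(1))\alpha_n$. $\square$

*Ramp Risk.* Fix $B,\gamma,\varepsilon>0$ with $B(m-\varepsilon)>\gamma/2$. For $\|w\|\le B$, in unrotated coordinates, set
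$$R(w)=\mathbb E\,\phi_\gamma(Yw^\top x-\varepsilon\|w\|),\qquad \phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}.$$
Let $\mathcal E(w)$ be the excess of $R(w)$ over its minimum on this ball. We use three facts from [17, Theorem 1 and its proof, Theorem 2, Proposition 1]. The constants $\Delta,c>0$ below do not depend on $k$ or on $\tau\le\tau_{\max}$.

- If $\mathcal E(a,b)\le\Delta$, then $\mathcal E(a,b)\ge c\|b\|^2$ and $\|a\|>\gamma/(2m)$.
- If $\Lambda=\sigma^2I_r$, the minimizer is $w^\star=(B\mu/m,0)$, and $\mathcal E(w)\le\Delta$ implies $\mathcal E(w)\ge c\|w-w^\star\|^2$.
- Rescaling a predictor to norm $B$ does not increase $R$.

**Corollary 2 (Optimal Excess Ramp Risk).** *Under the first hypotheses of Theorem 3, there is $c'>0$ such that every feasible learner has $\mathcal E\ge c'\min\{1,\alpha_n\}$ with probability tending to one.*

*Suppose further that $\Lambda=\sigma^2I_r$, $\tau\to0$, $\tau^2k\to\infty$ and $\alpha_n\to0$. Define*
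$$c_\star=\frac{B\;\mathbb E\big[S\,\mathbf 1\{\varepsilon<S<\varepsilon+\gamma/B\}\big]}{2\gamma(m^2+\sigma^2)},\qquad S\sim N(m,\sigma^2).\tag{16}$$
*Then every feasible learner has $\mathcal E\ge(c_\star-o_P(1))\,\tau^2k/n$. The leading eigenvector of $\sum_iX_iX_i^\top$, scaled to norm $B$ and oriented along $\sum_iY_iX_i$, has $\mathcal E=(c_\star+o_P(1))\,\tau^2k/n$.*

*Proof.* Take $\delta=1/2$ in (14). By the first fact, either $\mathcal E>\Delta$ or $\mathcal E\ge c\,\alpha_n\gamma^2/(8m^2\lambda_1)$. This proves the first claim.

Under isotropy, let $a_\perp$ be the part of $a$ orthogonal to $\mu$. On the sphere near $w^\star$, the margin is Gaussian with mean $m\sqrt{B^2-\|a_\perp\|^2-\|b\|^2}-\varepsilon B$ and variance $\sigma^2B^2-(\sigma^2-\tau^2)\|b\|^2$. The risk is smooth in these two quantities and has a negative derivative in the mean. As $w\to w^\star$ and $\tau\to0$, we therefore have, as in [18],
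$$\mathcal E(w)=(c_1+o(1))\|b\|^2+(c_2+o(1))\|a_\perp\|^2,\qquad c_2>0.\tag{17}$$
Setting $a_\perp=0$ and $\tau=0$ identifies
$$c_1=-\frac1{2B}\frac{d}{dt}\mathbb E\,\phi_\gamma(tS-\varepsilon B)\Big|_{t=B}=\frac{c_\star(m^2+\sigma^2)}{B^2}.$$

For the lower bound, rescale the learner's output to the sphere. On the event $\mathcal E\le c_\star\alpha_n$, the second fact forces $\|w-w^\star\|=O(\sqrt{\alpha_n})$. Hence $a^\top\Gamma^{-1}a=B^2/(m^2+\sigma^2)+o(1)$ on that event. Combining (14) with (17) proves the bound.

For the upper bound, note that $\mathbf X^\top\mathbf X-\operatorname{diag}(\Gamma,0)\to0$, and that the top eigenvalue $m^2+\sigma^2$ of $\Gamma$ is simple. Also $\|n^{-1}\sum_iY_ix_i-(\mu,0)\|\to0$. The stated estimator therefore converges to $w^\star$, and Theorem 3 gives $\|b\|^2=(1+o_P(1))\alpha_nB^2/(m^2+\sigma^2)$.

Let $\hat\lambda$ be the top eigenvalue of $\mathbf X^\top\mathbf X$. The principal rows of the eigenvalue equation read
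$$(\hat\lambda I-\Gamma)a=(\Gamma_n-\Gamma)a+A^*\Xi b .$$
We have $\hat\lambda-\sigma^2\to m^2$ and $\|\Gamma_n-\Gamma\|=O_P(n^{-1/2})$. The Wishart estimate above gives $\|A^*\Xi\|=O_P(\sqrt{\alpha_n})$. Thus $\|a_\perp\|^2=O_P(1/n+\alpha_n^2)$, which is $o_P(\alpha_n)$ because $n\alpha_n\to\infty$. Substitute in (17). $\square$

In this range of tail variances, the sufficient condition $\tau^2k=o(n)$ of [17] is therefore necessary for every linear learner. The term $\tau^2k/n$ in their fast rate cannot be improved.

*A Numerical Illustration.* The baseline of [17] has $m=2$, $\sigma=B=\gamma=1$ and $\varepsilon=0.25$, so $\alpha_c=315$. At $n=512$ and $\tau^2k=0.72$, the asymptotic floor on the squared tail norm is $\alpha_n/5\approx0.000281$. That paper reports $0.000348$ for the signed mean and $0.009011$ for ramp fitting. This comparison evaluates a limit formula at finite parameters and is not a finite-sample bound.

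## 6 Discussion

A diffuse independent tail leaves the ordinary Bayes error attainable but changes the geometry in which robustness must be measured. For every signal law, the change is the linear map (4). Even when the classes lie on curved sets, no nonlinear denoising method improves on principal components followed by adversarial training in this limit.

The lower bounds rely on the orientation being unknown, and a learner given structure such as sparsity in the observed basis may avoid them. At a jump of $\beta_{MZ}$ we obtain only the two one-sided bounds. The exact limit requires vanishing individual tail variances, whereas the tail-weight lower bound also allows fixed ones. We do not treat tails that depend on the label or non-Euclidean attacks.
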